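\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A short proof of the optimality of cross-validated model averaging in survival analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article revisits the theorem of Yan et al.\ (2021) that delete-one cross-validation, applied to Buckley--James imputed responses, selects asymptotically optimal model weights in the unit cube. We give a short proof from one matrix identity, one variance calculation and the triangle inequality. Four moments suffice, and the growth condition on the number of models is weakened. The proof uses a condition that is implicit in the original argument but absent from the original statement, chiefly that the imputation error is negligible against the minimal risk. A counterexample shows that the statement is false without such a condition. We also bound the Kaplan--Meier imputation error directly, for bounded residuals with sufficient follow-up.
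\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Forecasts of a survival time from many predictors are often formed by averaging several small regression models. The usual justification of a rule for choosing the weights is asymptotic optimality: the ratio of its loss to the loss of the best weights tends to one.

For fully observed responses, results of this kind go back to Li (1987) for model selection. They cover Mallows averaging (Hansen 2007; Wan, Zhang, and Zou 2010), jackknife averaging (Hansen and Racine 2012), and delete-one cross-validation with weights that need not sum to one (Ando and Li 2014). Zhang (2021) weakened the conditions for least squares averaging. For the Mallows criterion on the simplex, Peng (2025) obtained oracle inequalities under four moments, and Peng (2026) obtained minimax rates under sub-Gaussian errors by chaining. For censored responses, Kele\c{s}, van der Laan, and Dudoit (2004) studied cross-validated selection, and He et al.\ (2020) studied averages of Cox models.

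Yan et al.\ (2021) carried the method of Ando and Li (2014) over to censored linear regression, and the optimality of the resulting weights is their Theorem 2. These two papers are the closest to ours. The proof of Yan et al.\ reduces the claim to three uniform limits and splits these into eight estimates, most of them obtained from high-order moment inequalities and union bounds. One of the estimates and five matrix inequalities are imported from Ando and Li.

This article makes three contributions. First, we give a self-contained proof with a single concentration step. The loss and the cross term of the criterion are polynomials in the weights with $O(K^2)$ random coefficients, where $K$ is the number of models, and it is enough to add up the standard deviations of these coefficients. Second, we show that the theorem as printed is false, and remains false if the imputation rate claimed in Lemma 4 of Yan et al.\ is granted. What we prove is therefore the theorem with the two tacit assumptions of its original proof written out, as Condition (C4). Third, we bound the imputation error under explicit conditions, without using that lemma.

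Several ingredients are inherited. Comparing both criterion and loss with the risk, and using the zero diagonal of the delete-one smoother, come from Li (1987). Expansion over pairs of models appears in Wan, Zhang, and Zou (2010) and Ando and Li (2014). Our variance bound is the elementary second-moment case of the inequalities of Whittle (1960).

Section \ref{sec2} fixes the model, and Section \ref{sec3} states the optimality theorem. Section \ref{sec4} treats the imputation error, and Section \ref{sec5} concludes. The proofs are in the Appendix, where the proof of the optimality theorem can be read without Section \ref{sec4}.

\section{Models and Methods}\label{sec2}

Let $(X_i,C_i,\epsilon_i)$, $i=1,\ldots,n$, be independent and identically distributed, where $\epsilon_i$ has distribution $F$ and is independent of $(X_i,C_i)$. The transformed survival time is
\[
Y_i=X_i^{\T}\beta+\epsilon_i ,
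\]
and $E\epsilon_i$ is finite but may be nonzero. We observe $X_i$, $Y_i^*=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. Here $X_i\in\mathbb{R}^q$ holds the covariates retained after screening, divided into $K$ groups. As in the original proof, the retained set and the groups are regarded as given. The target is the vector $\mu$ with entries $E(Y_i\mid\bX)$, where $\bX=(X_1,\ldots,X_n)^{\T}$.

Following Buckley and James (1979), put
\[
Y_i(\beta,F)=\delta_iY_i^*+(1-\delta_i)\Big\{X_i^{\T}\beta+
\frac{\int_{(Y_i^*-X_i^{\T}\beta,\,\infty)}u\,dF(u)}{1-F(Y_i^*-X_i^{\T}\beta)}\Big\}.
\]
Let $\widehat\beta$ be a penalized Buckley--James estimator (Wang et al.\ 2008), or any other estimator. Let $\widehat F$ be the Kaplan--Meier estimator computed from its residuals, with the usual convention that the largest residuals count as uncensored. The working response $\boldsymbol{Y}_n$ has entries $Y_i(\widehat\beta,\widehat F)$. Its ideal counterpart $Z$ has entries $Y_i(\beta,F)=E(Y_i\mid X_i,Y_i^*,\delta_i)$. Define $S$ and $r$ by
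\[
Z=\mu+S,\qquad \boldsymbol{Y}_n=Z+r .
\]
Given $\bX$, the $S_i$ are independent with mean zero, and their variances may differ. The imputation error $r$ may depend on the whole sample.

\section{Optimal Model Averaging Procedure}\label{sec3}

\subsection{Weight selection}

The $k$th candidate model contains an intercept and the $k$th group. Its hat matrix $H_k$ is an orthogonal projection of rank $p_k\le q+1$, with diagonal entries $h_{ki}$. Its delete-one fitted values are $\tH_k\boldsymbol{Y}_n$, where
\[
\tH_k=D_k(H_k-I)+I,\qquad D_k=\mathrm{diag}\{(1-h_{ki})^{-1}\}.
\]
The diagonal of $\tH_k$ is zero. For $\omega\in\mathcal V=[0,1]^K$, set $H(\omega)=\sum_k\omega_kH_k$ and $\tH(\omega)=\sum_k\omega_k\tH_k$. The selected weight $\widehat\omega$ is any minimizer over $\mathcal V$ of
\[
\mathcal M(\omega)=\|\boldsymbol{Y}_n-\tH(\omega)\boldsymbol{Y}_n\|^2 .
\]

\subsection{Theoretical results}

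The loss, the risk and the minimal risk are
\[
L(\omega)=\|\mu-H(\omega)\boldsymbol{Y}_n\|^2,\qquad
R(\omega)=E\{L(\omega)\mid\bX\},\qquad \xi_n=\inf_{\omega\in\mathcal V}R(\omega).
\]
Below, $b$, $B$ and $B_1,\ldots,B_4$ are positive constants, and $c$ denotes a constant that depends only on these and on $\kappa$. Conditions (C2) and (C3) are those of Yan et al.\ (2021), whose labels we keep. Their (C1) concerns screening only.

\begin{itemize}
\item[(C2)] (i) $h_{ki}\le B_1p_k/n$ for all $k,i$;
(ii) $p_k\le B_2n^{3/4}$ for all $k$;
(iii) $K^{4\kappa+2}\|\mu\|^{2\kappa}/\xi_n^{2\kappa}\to0$ for a fixed integer $\kappa\ge1$;
(iv) $\|\mu\|^2\le B_3n$;
(v) $K\sqrt{q/n}\to0$.
\item[(C3)] $E(S_i^{4\kappa}\mid\bX)\le B_4$ for all $i$.
\item[(C4)] (i) $K^2E(\|r\|^2\mid\bX)/\xi_n\to0$;
(ii) either $\|\mu\|^2\ge bn$, or $\mathrm{var}(S_i\mid\bX)\ge b$ for all $i$.
\end{itemize}

Limits are in probability, and inequalities need only hold with probability tending to one. We read (C3) conditionally on $\bX$, which is how the original proof uses it. For $\kappa=1$ it follows from $E\epsilon_i^4<\infty$ by Jensen's inequality.

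Condition (C4) records what the original proof takes for granted. That proof discards $r$ in its first display and from then on treats the case $r=0$. Part (i) allows a nonzero $r$. The same proof gives the $S_i$ a common variance, and also replaces $\|\mu\|^2$ by $n$ in (C2)(iii). Part (ii) asks for only one of these two kinds of nondegeneracy. It is automatic when the law of $\mu_i$ does not change with $n$, because (C2)(iii) excludes $\mu=0$.

\begin{theorem}\label{thm1}
If (C2)--(C4) hold, then
\begin{equation}\label{opt}
\frac{L(\widehat\omega)}{\inf_{\omega\in\mathcal V}L(\omega)}\to1\quad\text{in probability}.
\end{equation}
This remains true when (C2)(iii) and (C3) are replaced by their consequences
\begin{equation}\label{weak}
K^2\|\mu\|/\xi_n\to0\qquad\text{and}\qquad\max_iE(S_i^4\mid\bX)\le c .
\end{equation}
\end{theorem}

Conditions (C2)(iii) and (C3) require $K^{2+1/\kappa}\|\mu\|/\xi_n\to0$ together with $4\kappa$ moments. By (\ref{weak}), there is no need to trade moments against the number of models.

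\section{The Imputation Error}\label{sec4}

\subsection{Why a condition is needed}

\begin{proposition}\label{prop1}
There are two models with $K=1$ and $\widehat\beta=\beta$ that satisfy (C2), (C3), both alternatives in (C4)(ii), and $E(\|r\|^2\mid\bX)=O(\xi_n)$, and have the following properties.
\begin{itemize}
\item[(i)] In the first, the law of an observation does not depend on $n$, and the ratio in (\ref{opt}) tends to $4$ in probability.
\item[(ii)] In the second, $\max_i|r_i|\le2\sqrt{q/n}$, and the ratio is at least $2+o_p(1)$.
\end{itemize}
\end{proposition}

Thus (C2) and (C3) alone do not imply (\ref{opt}), and convergence to zero in (C4)(i) cannot be relaxed to boundedness. The second model obeys the rate $r_i=O_p(\sqrt{q/n})$ asserted in Lemma 4 of Yan et al.\ (2021). That rate concerns one coordinate, whereas their proof uses a remainder $O_p(K\sqrt{q/n})$ for the whole criterion, which is a sum of $n$ squares.

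\subsection{A bound for Kaplan--Meier imputation}

Write $\bar F=1-F$, $e_i=Y_i^*-X_i^{\T}\beta$ and $\widehat e_i=Y_i^*-X_i^{\T}\widehat\beta$.

\begin{itemize}
\item[(C5)] (i) $|\epsilon_i|$, $|e_i|$, $|\widehat e_i|$, the density of $\epsilon_i$, the density of $e_i$ given $X_i$, and the eigenvalues of $E(X_iX_i^{\T})$ are at most $B$;
(ii) $P(C_i-X_i^{\T}\beta\ge u)\ge b$ whenever $\bar F(u)>0$;
(iii) $E\{n\|\widehat\beta-\beta\|^2+\|\bX(\widehat\beta-\beta)\|^2\}\le Bq$.
\end{itemize}

Part (ii) says that follow-up is long enough to identify $F$. Part (iii) is a mean-square form of the rate that Yan et al.\ quote for the preliminary estimator. We keep it as a hypothesis, since the procedure leaves the tuning of $\widehat\beta$ open.

\begin{theorem}\label{thm2}
Let $\pi(s)=P\{\delta_i=0,\ \bar F(e_i)<s\}$. Under (C5), for every $s\in(0,1]$,
\[
E\|r\|^2\le c\{q/s^2+n\pi(s)\}\qquad\text{and}\qquad\pi(s)\le s .
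\]
\end{theorem}

The choice $s=(q/n)^{1/3}$ gives $E\|r\|^2=O(n^{2/3}q^{1/3})$. If no subject is censored in the extreme tail, so that $\pi(s)=0$ for a fixed $s$, then $E\|r\|^2=O(q)$. By Markov's inequality, (C4)(i) then follows from $K^2q/\xi_n\to0$. In two cases this is already contained in (C2). If $\xi_n\ge bn$, it follows from (C2)(v). If $\|\mu\|^2\ge bn$ and $q=O(\sqrt n)$, it follows from (C2)(iii). In both cases (C4)(ii) holds too, because $\xi_n\le R(0)=\|\mu\|^2$.

\section{Conclusions}\label{sec5}

The optimality of delete-one weights on the unit cube follows from a variance calculation for $O(K^2)$ scalars. Censoring enters the argument only through unequal variances and the size of $r$. Theorem \ref{thm1} therefore applies to any synthetic response that admits the decomposition of Section \ref{sec2}. Some restriction on $r$ is unavoidable. We have verified ours for bounded residuals with sufficient follow-up, given a rate for $\widehat\beta$. We have not verified it for unbounded residuals, nor have we studied the effect of forming the groups from the same responses.

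\section*{References}

\begin{description}
\item Ando, T., and Li, K.-C. (2014), ``A Model-Averaging Approach for High-Dimensional Regression,'' {\sl Journal of the American Statistical Association}, 109, 254--265.
\item Bitouz\'e, D., Laurent, B., and Massart, P. (1999), ``A Dvoretzky--Kiefer--Wolfowitz Type Inequality for the Kaplan--Meier Estimator,'' {\sl Annales de l'I.H.P. Probabilit\'es et Statistiques}, 35, 735--763.
\item Buckley, J., and James, I. (1979), ``Linear Regression with Censored Data,'' {\sl Biometrika}, 66, 429--436.
\item Gill, R. D., and Johansen, S. (1990), ``A Survey of Product-Integration with a View Toward Application in Survival Analysis,'' {\sl The Annals of Statistics}, 18, 1501--1555.
\item Hansen, B. E. (2007), ``Least Squares Model Averaging,'' {\sl Econometrica}, 75, 1175--1189.
\item Hansen, B. E., and Racine, J. S. (2012), ``Jackknife Model Averaging,'' {\sl Journal of Econometrics}, 167, 38--46.
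\item He, B., Liu, Y., Wu, Y., Yin, G., and Zhao, X. (2020), ``Functional Martingale Residual Process for High-Dimensional Cox Regression with Model Averaging,'' {\sl Journal of Machine Learning Research}, 21, 1--37.
\item Kele\c{s}, S., van der Laan, M., and Dudoit, S. (2004), ``Asymptotically Optimal Model Selection Method with Right Censored Outcomes,'' {\sl Bernoulli}, 10, 1011--1037.
\item Li, K.-C. (1987), ``Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set,'' {\sl The Annals of Statistics}, 15, 958--975.
\item Peng, J. (2025), ``Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination,'' arXiv:2505.02637.
\item Peng, J. (2026), ``Optimal Rates for Aggregation of Affine Estimators,'' arXiv:2609.07166.
\item van der Vaart, A. W., and Wellner, J. A. (1996), {\sl Weak Convergence and Empirical Processes}, Springer, New York.
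\item Vershynin, R. (2012), ``Introduction to the Non-Asymptotic Analysis of Random Matrices,'' in {\sl Compressed Sensing: Theory and Applications}, Cambridge University Press, 210--268.
\item Wan, A. T. K., Zhang, X., and Zou, G. (2010), ``Least Squares Model Averaging by Mallows Criterion,'' {\sl Journal of Econometrics}, 156, 277--283.
\item Wang, S., Nan, B., Zhu, J., and Beer, D. G. (2008), ``Doubly Penalized Buckley--James Method for Survival Data with High-Dimensional Covariates,'' {\sl Biometrics}, 64, 132--140.
\item Whittle, P. (1960), ``Bounds for the Moments of Linear and Quadratic Forms in Independent Variables,'' {\sl Theory of Probability and Its Applications}, 5, 302--305.
\item Yan, X., Wang, H., Wang, W., Xie, J., Ren, Y., and Wang, X. (2021), ``Optimal Model Averaging Forecasting in High-Dimensional Survival Analysis,'' {\sl International Journal of Forecasting}, 37, 1147--1155. Numbering follows the version of arXiv:1612.08365 with this title.
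\item Zhang, X. (2021), ``A New Study on Asymptotic Optimality of Least Squares Model Averaging,'' {\sl Econometric Theory}, 37, 388--407.
\end{description}

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem1}
Let $S_1,\ldots,S_n$ be independent with mean zero and $ES_i^4\le m$. For a fixed vector $a$ and a fixed matrix $A$, the standard deviation of $a^{\T}S+S^{\T}AS$ is at most $m^{1/4}\|a\|+\sqrt{2m}\,\|A\|_F$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}.}
The linear part has variance at most $\sqrt m\,\|a\|^2$. The summands in
$S^{\T}AS=\sum_iA_{ii}S_i^2+\sum_{i<j}(A_{ij}+A_{ji})S_iS_j$
are uncorrelated, so its variance is at most $2m\|A\|_F^2$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
We condition on $\bX$. By passing to subsequences, we may treat the conditions as holding along a deterministic sequence of designs. The argument $\omega$ is suppressed, and \emph{all order symbols are uniform in $\omega\in\mathcal V$}. Put
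\[
L_0=\|\mu-HZ\|^2,\qquad W=\ip{S}{\tH Z},\qquad
t=\max_k\omega_k\sqrt{p_k},\qquad \bar p=\max_kp_k .
\]

\noindent{\it Step 1: Deterministic bounds.}
Since $\|H\|\le K$, Minkowski's inequality and (C4)(i) give
$|\sqrt R-\sqrt{EL_0}|\le K(E\|r\|^2)^{1/2}=o(\sqrt R)$. Hence
\begin{equation}\label{a1}
EL_0=\|(I-H)\mu\|^2+E\|HS\|^2=R+o(R).
\end{equation}
We have $\tH_k-H_k=(D_k-I)(H_k-I)$, and $h_{ki}\le B_1p_k/n\le1/2$ for large $n$. Thus $\|\tH_k-H_k\|\le2B_1p_k/n$. Together with $\|\cdot\|_F\le\sqrt n\,\|\cdot\|$, this yields
\begin{equation}\label{a2}
\|\tH_k\|\le2,\qquad\|\tH_k\|_F\le c\sqrt{p_k},\qquad n\|\tH-H\|^2\le cK^2t^2\bar p/n .
\end{equation}
We claim that
\begin{equation}\label{a3}
K^2\big(\|\mu\|+t+t^2\bar p/n\big)=o(R).
\end{equation}
If $\|\mu\|^2\ge bn$, this follows from (\ref{weak}), because $t\le\sqrt n$ and $t^2\bar p/n\le B_2^2\sqrt n$. Otherwise the variances are at least $b$. Since $\mathrm{tr}(H_jH_k)\ge0$, we then have $E\|HS\|^2\ge b\,\mathrm{tr}(H^2)\ge bt^2$, so $t^2=O(R)$ by (\ref{a1}). Now (\ref{a3}) follows from (\ref{weak}), from $K^2\bar p/n\to0$, and from $K^2/\sqrt{\xi_n}\le K^2\|\mu\|/\xi_n\to0$. The last two facts use (C2)(v) and $\xi_n\le R(0)=\|\mu\|^2$, respectively.

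\medskip
\noindent{\it Step 2: Concentration.}
The diagonal of $\tH$ is zero, so $EW=0$. Expand
\[
L_0=\|\mu\|^2-2\sum_k\omega_k\ip{\mu}{H_kZ}+\sum_{j,k}\omega_j\omega_k\ip{H_jZ}{H_kZ},
\qquad W=\sum_k\omega_k\ip{S}{\tH_kZ}.
\]
Each of these $K^2+2K$ inner products is a constant plus $a^{\T}S+S^{\T}AS$, where $\|a\|\le2\|\mu\|$ and $A$ is $0$, $H_jH_k$ or $\tH_k$. By Lemma \ref{lem1} and (\ref{a2}), its standard deviation is at most $c(\|\mu\|+\sqrt{p_k})$. Center each inner product, divide it by $\|\mu\|+\sqrt{p_k}$, and let $\Gamma$ be the sum of the absolute values. Then $\Gamma$ does not depend on $\omega$, $E\Gamma\le cK^2$, and by (\ref{a3})
\begin{equation}\label{a4}
|L_0-EL_0|+|W|\le2\Gamma(\|\mu\|+t)=o_p(R).
\end{equation}

\noindent{\it Step 3: Comparison.}
Both $\|Z\|$ and $\|S\|$ are $O_p(\sqrt n)$. By (\ref{a2}), (\ref{a3}) and (C4)(i),
\begin{equation}\label{a5}
\|\tH-H\|(\|Z\|+\|S\|)+K\|r\|=o_p(\sqrt R).
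\end{equation}
The vectors $\mu-H\boldsymbol{Y}_n$ and $v=\mu-\tH\boldsymbol{Y}_n$ differ from $\mu-HZ$ by $Hr$ and by $(\tH-H)Z+\tH r$. So (\ref{a1}), (\ref{a4}) and (\ref{a5}) show that their squared norms, $L$ and $\|v\|^2$, both equal $R+o_p(R)$. Also $HS=(I-H)\mu-(\mu-HZ)$ has norm $O_p(\sqrt R)$. Since $H$ is symmetric, (\ref{a5}) gives the same bound for $\tH^{\T}S$. Expanding $\mathcal M=\|S+r+v\|^2$, we obtain
\[
\mathcal M-\|S+r\|^2-2\ip{S}{\mu}=\|v\|^2-2W+2\ip{r}{v-\tH^{\T}S}=R+o_p(R).
\]
The left side is minimized at $\widehat\omega$, and it lies between $(1-\theta_n)L$ and $(1+\theta_n)L$ for some $\theta_n=o_p(1)$ that does not depend on $\omega$. Therefore
$(1-\theta_n)L(\widehat\omega)\le(1+\theta_n)\inf_{\omega}L(\omega)$, which proves (\ref{opt}). \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop1}.}
Take one candidate model with $q\le n^{3/4}$ covariates that are independent random signs. Let $\widehat\beta=\beta=0$ and $C_i=0$. (A penalized estimator returns $0$ once its $\ell_1$ penalty is large enough.) Let $\epsilon_i$ equal $-2$ or $2a$ with probability $1/2$ each, where $0<a\le2$.

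An $n\times p_1$ matrix with independent, isotropic, uniformly sub-Gaussian rows has least singular value at least $\sqrt n-O_p(\sqrt{p_1})$ (Vershynin 2012, Theorem 5.39). The rows $(1,X_i^{\T})$ are of this kind and have squared norm $p_1=q+1$. Hence (C2)(i) holds with $B_1=2$.

Every censored response is imputed as $0$. This is so also if $\widehat F$ is left defective. With the independent signs $\eta_i=1-2\delta_i$,
\[
\mu=(a-1)\one,\qquad S=(a+1)\eta,\qquad\boldsymbol{Y}_n=\eta-\one,\qquad r_i=-2a(1-\delta_i).
\]
Thus $E\|r\|^2=2na^2$, and of (C2), (C3) and (C4)(ii) only (C2)(iii) remains to be checked. As $\tH_1\one=\one$, minimizing the quadratic $\mathcal M$ and applying Lemma \ref{lem1} and (\ref{a2}) gives
\[
|1-\widehat\omega|\le
\frac{|\ip{\tH_1\eta-\one}{\tH_1\eta-\eta}|}{\|\tH_1\eta-\one\|^2}=O_p(q/n+n^{-1/2}).
\]
Let $\bar\eta$ be the mean of the $\eta_i$, and let $U=\|H_1\eta-\bar\eta\one\|^2$. Then $EU=q$, and $U=q+O_p(\sqrt q)$ by Lemma \ref{lem1}. By orthogonality,
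\begin{align*}
L(\omega)&=n(a-1+\omega-\omega\bar\eta)^2+\omega^2U,\\
R(\omega)&=n(a-1+\omega)^2+\omega^2(q+1).
\end{align*}

(i) Take $q=1$ and $a=2$. Then $\xi_n=n$, so (C2)(iii) holds. Moreover $L(\omega)/n\to(1+\omega)^2$ uniformly and $\widehat\omega\to1$, so the ratio tends to $4$.

(ii) Take $q=\lfloor n^{3/4}\rfloor$ and $a=\sqrt{q/n}$. Considering $\omega\ge1/2$ and $\omega<1/2$ separately gives $\xi_n\ge q/4$ for large $n$, so (C2)(iii) holds. Both $1-\widehat\omega$ and $\bar\eta$ are $o_p(a)$. Hence $L(\widehat\omega)=2q+o_p(q)$, whereas $L(1-a)=q+o_p(q)$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
Let $N(u)=P(\delta_i=1,e_i\le u)$ and $Q(u)=P(e_i\ge u)$. By independence and (C5)(ii), $dN=Q\,dF/\bar F$ and $Q\ge b\bar F$. Let $N_n$ and $Q_n$ be the empirical versions computed from the $(\delta_i,\widehat e_i)$, and put
\[
\Delta=\sup|N_n-N|+\sup|Q_n-Q| .
\]
Both $N_n$ and $Q_n$ are empirical measures of half-spaces in $(X,Y^*)\in\mathbb R^{q+1}$, intersected in the first case with $\{\delta=1\}$. These classes have Vapnik--Chervonenkis dimension at most $q+2$. A class of dimension $d$ satisfies $E\sup|P_n-P|^2\le cd/n$, where $P_n$ is the empirical measure (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Replacing $\beta$ by a fixed $\beta'$ changes $N(u)$ and $Q(u)$ by at most
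$P\{|e_i-u|\le|X_i^{\T}(\beta'-\beta)|\}\le c\|\beta'-\beta\|$.
Hence $E\Delta^2\le cq/n$ by (C5)(iii).

We next prove a deterministic analogue of the bound of Bitouz\'e, Laurent, and Massart (1999), namely
\begin{equation}\label{a6}
\sup|\widehat F-F|\le14\Delta/b .
\end{equation}
Fix $u$ with $b\bar F(u)>8\Delta$. Then $Q_n(u+)>0$, so $u$ lies below the largest $\widehat e_i$. On $(-\infty,u]$ we have $d\widehat F=w\,dN_n$, where $w(x)=\{1-\widehat F(x-)\}/Q_n(x)$. The function $w$ is nondecreasing: failures reduce its numerator and denominator by the same factor, and censorings reduce only its denominator. The product rule for $(1-\widehat F)/\bar F$ gives Duhamel's equation (Gill and Johansen 1990) in the form
\[
\frac{F(u)-\widehat F(u)}{\bar F(u)}
=-\int_{(-\infty,u]}\frac{w}{\bar F}\,d(N_n-N)+\int_{-\infty}^u\frac{w\,(Q_n-Q)}{\bar F^2}\,dF .
\]
Since $w/\bar F$ is nondecreasing, the first integral is at most $2\Delta w(u)/\bar F(u)$ in absolute value. The second is at most $\Delta w(u)/\bar F(u)$. Thus $|\widehat F-F|\le3\Delta w(u)$ at $u$, and likewise at every smaller argument. It follows that
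\[
w(u)\{b\bar F(u)-\Delta\}\le w(u)Q_n(u)=1-\widehat F(u-)\le\bar F(u)+3\Delta w(u).
\]
So $w(u)\le2/b$ and $|\widehat F(u)-F(u)|\le6\Delta/b$. At every remaining $u$, monotonicity and the continuity of $F$ place both $\bar F(u)$ and $1-\widehat F(u)$ in $[0,14\Delta/b]$. This proves (\ref{a6}).

If $\delta_i=1$, then $r_i=0$. If $\delta_i=0$, then $r_i=\widehat\ell(\widehat e_i)-\ell(e_i)$. Here $\ell(u)=\int_u^B\bar F(x)\,dx/\bar F(u)$ is the mean residual life, and $\widehat\ell$ is its analogue for $\widehat F$, equal to zero at the largest residual. Both take values in $[0,2B]$, so $|r_i|\le2B$. Furthermore,
\[
\bar F(e_i)\,r_i=\widehat\ell(\widehat e_i)\{\widehat F(\widehat e_i)-F(e_i)\}
+\int_{\widehat e_i}^B\{1-\widehat F(x)\}\,dx-\int_{e_i}^B\bar F(x)\,dx .
\]
By (\ref{a6}) and (C5)(i), $\bar F(e_i)|r_i|\le c(\Delta+|\widehat e_i-e_i|)$. Use this bound when $\bar F(e_i)\ge s$, and $|r_i|\le2B$ otherwise. Then
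\[
E\|r\|^2\le cs^{-2}E\{n\Delta^2+\|\bX(\widehat\beta-\beta)\|^2\}+4B^2n\pi(s)\le c\{q/s^2+n\pi(s)\}.
\]
Finally, $e_i\le\epsilon_i$ and $\bar F(\epsilon_i)$ is uniform on $[0,1]$, so $\pi(s)\le P\{\bar F(\epsilon_i)<s\}=s$. \qed

\end{document}
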